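# How long the universal transient lasts on sparse directed networks with bounded disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarnowski, Neri and Vivo derived a universal formula for the transient response of a linear system on a sparse directed random graph, taking the size $N$ to infinity at fixed time. We determine how long this formula describes a single finite system. We assume bounded diagonal entries, bounded couplings of nonnegative mean, and degrees with bounded moments; in- and out-degrees may be correlated. The answer depends on which of three explicit rates is strictly the largest. If it is the bulk edge, the formula has vanishing relative error at each time up to $N^{1/2-\varepsilon}$. If it is the outlier, the same holds after adding one explicit term. For a transiently stable but asymptotically unstable system in this regime, we find the crossover time up to a bounded error, and it is logarithmic in $N$. If short cycles have the largest rate, the formula holds up to a sharp multiple of $\log N$. For smooth disorder the exponent $1/2$ cannot be increased.

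## I. Introduction

Perturbations of neural, ecological or economic networks are observed in systems of finite size. A prediction for an infinite network is therefore useful only if one knows how long it remains correct. This paper answers that question for linear dynamics on sparse directed graphs.

Let $\dot{\mathbf y}=A\mathbf y$, with $\mathbf y(0)$ uniform on the unit sphere of $\mathbb R^N$. The response of the system is

$$S_N(t;A)=\langle|\mathbf y(t)|^2\rangle=N^{-1}\|e^{tA}\|^2,\tag{1}$$

where $\|\cdot\|$ is the Hilbert–Schmidt norm.

For fully connected systems, the limit of (1) was found by Mehlig and Chalker [2]. Erdős, Krüger and Renfrew proved it for times up to a small power of $N$ [3,4]. For sparse directed graphs, Tarnowski, Neri and Vivo [1] obtained the limit at fixed $t$ by the cavity method. They described later times by adding an exponential with two fitted parameters, and they fitted a power of $N$ to the time at which the response is smallest. Later dynamical theories for sparse graphs [5,6] also concern the infinite system.

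We consider

$$A_{ij}=D_i\delta_{ij}+\sum_{e:\,i\to j}J_e,\tag{2}$$

with the following independent ingredients.

- The $D_i$ are i.i.d. with a fixed compactly supported law $p_D$. The maximum of the support is $D_+$.
- The $J_e$ are i.i.d. with a fixed compactly supported law $p_J$, with $\overline J\ge0$ and $\overline{J^2}>0$. The largest modulus in the support is $J_+$.
- The graph $G$ is a directed configuration model. Vertex $i$ has $d_i^{\rm out}$ out-stubs and $d_i^{\rm in}$ in-stubs, and the $M$ out-stubs are matched uniformly to the $M$ in-stubs. Each empirical moment of the degrees is bounded in $N$. The quantities $c=M/N$ and $\kappa=M^{-1}\sum_i d_i^{\rm in}d_i^{\rm out}$ have positive limits.

A bar denotes the average over $D$ and $J$, while $\mathbb E$ also averages over $G$. Put $F(z,w)=\overline{(z-D)^{-1}(w-D)^{-1}}$ and define, on large circles,

$$S(t)=\oint\!\!\oint\frac{dz\,dw}{(2\pi i)^2}\,e^{t(z+w)}\left[F+\frac{c\overline{J^2}F^2}{1-\kappa\overline{J^2}F}\right].\tag{3}$$

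For uncorrelated degrees $\kappa=c$, and the bracket becomes $1/(F^{-1}-c\overline{J^2})$. This is the main formula of Ref. [1].

For $y>D_+$ let $\rho_m(y)=\kappa\,|\overline{J^m}|\;\overline{(y-D)^{-m}}$. The three rates are defined by

$$\rho_2(\lambda_{\rm b})=1,\qquad \rho_1(\lambda_{\rm isol})=1,\qquad \lambda_{\rm cyc}=D_++J_+.\tag{4}$$

We assume that the first equation has a root above $D_+$ for the limiting $\kappa$. This is automatic if $p_D$ has an atom at $D_+$, as in both examples solved in Ref. [1]. If the second equation has no root, we set $\lambda_{\rm isol}=D_+$. Formulas use the finite-$N$ values of $c$ and $\kappa$, and strict inequalities between rates refer to their limits.

When $\lambda_{\rm isol}>\lambda_{\rm b}$, put $\rho=\rho_2(\lambda_{\rm isol})$ and

$$a=a_{\rm out}a_{\rm in},\qquad a_{\rm out}=\frac1{\kappa M}\sum_i d_i^{\rm out}(d_i^{\rm out}-1)\left(1+\frac{\rho}{1-\rho}\frac{d_i^{\rm in}}{\kappa}\right),\tag{5}$$

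where $a_{\rm in}$ is obtained by exchanging "in" and "out". For independent Poisson degrees the limit is $a=(1-\rho)^{-2}$.

**Theorem 1.** *Under the assumptions above, fix $0<\varepsilon<1/2$ and consider one of the following regimes.*

*(a) If $\lambda_{\rm b}>\max\{\lambda_{\rm isol},\lambda_{\rm cyc}\}$, let $\tilde S=S$ and $T_N=N^{1/2-\varepsilon}$.*

*(b) If $\lambda_{\rm isol}>\max\{\lambda_{\rm b},\lambda_{\rm cyc}\}$, let $\tilde S(t)=S(t)+\frac aN e^{2\lambda_{\rm isol}t}$ and $T_N=N^{1/2-\varepsilon}$.*

*(c) If $\lambda_{\rm cyc}>\max\{\lambda_{\rm b},\lambda_{\rm isol}\}$, let $\tilde S=S$ and $T_N=\frac{(1-\varepsilon)\log N}{2(\lambda_{\rm cyc}-\lambda_{\rm b})}$.*

*There is $\eta>0$ such that, for all large $N$ and each $t\in[0,T_N]$,*

$$\mathbb P\left(\left|\frac{S_N(t;A)}{\tilde S(t)}-1\right|>N^{-\eta}\right)\le N^{-\eta}.\tag{6}$$

For example, a constant diagonal with symmetric $\pm1$ couplings and $\lim\kappa>1$ lies in regime (a). The next result shows that the exponent $1/2$ and the constant in (c) are optimal.

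**Theorem 2.** *(i) Suppose that $p_D$ has a density whose square root is Lipschitz on $\mathbb R$. If $t_N\ge\sqrt N$, there is no deterministic sequence $y_N$ with $S_N(t_N;A)/y_N\to1$ in probability.*

*(ii) In regime (a) or (b), suppose that $D$ is constant and that $p_J$ has such a density. Then $S_N(t_N;A)/\tilde S(t_N)$ fails to converge to $1$ in probability for some $t_N=\sqrt N+O(1)$.*

*(iii) In regime (c), let $t=\frac{(1+\varepsilon)\log N}{2(\lambda_{\rm cyc}-\lambda_{\rm b})}$. Then $S_N(t;A)\ge N^{\varepsilon/2}S(t)$ with probability bounded away from zero.*

**Corollary 3.** *In regime (b), suppose that $\lambda_{\rm b}<0<\lambda_{\rm isol}$. With probability tending to one, every minimizer of $S_N(\cdot\,;A)$ on $[0,\infty)$ satisfies*

$$t^\star=\frac{\log N-\frac12\log\log N}{2(\lambda_{\rm isol}-\lambda_{\rm b})}+O(1).\tag{7}$$

*Every minimizer of $\mathbb E S_N(\cdot\,;A)$ is $O(\log N)$.*

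Thus the crossover time in this regime is not a power of $N$. The sparse example fitted in Ref. [1] has Gaussian couplings, which our assumptions exclude. Since $G$ is simple with probability bounded away from zero [12], Theorem 1 and Eq. (7) also hold for uniform simple digraphs with the given degrees.

The rates $\lambda_{\rm b}$ and $\lambda_{\rm isol}$ are the spectral edge and the outlier predicted by Neri and Metz [7]. Competition between a variance term and the largest weight appears in the eigenvalue bounds of Refs. [8,9]. Ref. [9] also computes eigenvector overlaps of outliers, to which (5) is related. Matching lower bounds on spectral edges are proved in Refs. [10,11]. The closest long-time result is that of Bordenave and Zhu [11], who treat traces of powers of order $o(\log^2N/\log\log N)$ of the random walk matrix. We know of no earlier asymptotic formula for (1) at bounded mean degree and polynomial times.

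The proof uses matrices of self-avoiding paths, as in Massoulié [13], and counts walks by their shapes, as in Refs. [14,15]. To reach polynomial times, we cut each walk at its self-intersections and show that a bounded number of cuts suffices.

Section II expands the response in walks, and Sec. III proves the main counting estimate. Sections IV and V prove Theorems 1 and 2, and Sec. VI lists open cases. Appendix A proves Corollary 3, and Appendix B derives the amplitude (5).

## II. Mapping onto a walk counting problem

In this section we write $e^{sA}$ and $S(s)$ as sums over walks and find the size of $S(s)$.

The letters $C$ and $\eta$ denote positive constants that may change from line to line and do not depend on $N$ or time. We write $u\prec v$ if $u\le N^{o(1)}v$ uniformly for times up to $N^{1/2-\varepsilon}$. The maximal degree $\Delta$ satisfies $\Delta\prec1$. Walks are directed, and a *path* is a walk with no repeated vertex.

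The Dyson series around the diagonal matrix $D$ gives

$$(e^{sA})_{uv}=\sum_{\gamma:u\to v}w_s(\gamma),\qquad w_s(\gamma)=J_{e_1}\cdots J_{e_k}\,h_s(D_{v_0},\dots,D_{v_k}).\tag{8}$$

Here $\gamma=(v_0,e_1,\dots,e_k,v_k)$, and $h$ is the convolution of the functions $s\mapsto e^{sD_{v_i}}$ on $[0,\infty)$. Its Laplace transform is $\prod_i(z-D_{v_i})^{-1}$. Expanding (3) in powers of $F$ therefore gives

$$NS(s)=\sum_{k\ge0}n_k\,(\overline{J^2})^k\;\overline{h_s(D_0,\dots,D_k)^2},\qquad n_0=N,\quad n_k=M\kappa^{k-1}\ \ (k\ge1).\tag{9}$$

For $y>D_+$ we can write

$$h_s(D_{v_0},\dots,D_{v_k})=e^{ys}f_\gamma(s)\prod_i(y-D_{v_i})^{-1},\tag{10}$$

where $f_\gamma$ is the density of a sum of independent exponential variables with rates $y-D_{v_i}$.

**Lemma 4.** *Let $f$ be the density of a sum of $n\ge1$ independent exponential variables with rates in a fixed interval $[r_-,r_+]\subset(0,\infty)$.*

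*(i) $f(s)\le r_+e^{-\eta s}(1-\eta/r_-)^{-n}$ for $0\le\eta<r_-$.*

*(ii) $f(s)\le C(1+s)^{-1/2}$.*

*(iii) If each $f_{k+1}$ is obtained from $f_k$ by adding one such variable, then $\sum_kf_k(s)\le r_+$.*

*Proof.* Every such density is at most $r_+$. Lowering all the rates by $\eta$ gives (i).

If $n=1$ or $n\le r_-s/4$, then (ii) follows from (i) with $\eta=r_-/2$. Otherwise, the characteristic function has modulus at most $(1+u^2/r_+^2)^{-n/2}$, so $f\le Cn^{-1/2}\le C(1+s)^{-1/2}$.

Finally, let $\tau_k$ be the sum with density $f_k$, let $r_k$ be the rate of its last summand, and let $\tau_{k-1}$ be the sum without it. Then $f_k(s)=r_k\,\mathbb P(\tau_{k-1}\le s<\tau_k)$. These events are disjoint, which gives (iii). ∎

Insert (10) with $y=\lambda_{\rm b}$ in (9). Then $e^{-2\lambda_{\rm b}s}S(s)$ is comparable to an average of $\sum_kf_k(s)^2$ over the rates. By Lemma 4 this sum is at most $C(1+s)^{-1/2}$. For any fixed rates, Chebyshev's inequality shows that some $C\sqrt{1+s}$ of the events $\{\tau_{k-1}\le s<\tau_k\}$ have total probability at least $1/2$. Cauchy–Schwarz gives the matching lower bound, so

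$$S(s)\asymp(1+s)^{-1/2}e^{2\lambda_{\rm b}s}.\tag{11}$$

Set

$$K=K(s)=\lceil(1+s)\Delta\log^2N\rceil,\qquad\text{so that}\quad K\prec1+s,\quad K^2/N\prec N^{-2\varepsilon}.\tag{12}$$

Since $h_s\le e^{D_+s}s^k/k!$, the walks longer than $K$ have total absolute weight at most $e^{-K}$. This is smaller than $N^{-C}e^{-Cs}$ for every fixed $C$. The same holds for the tails of the series (9) and (27). We omit these terms from all moment estimates.

We also fix a reference rate $x$. It equals $\lambda_{\rm b}$ in regime (a), $\lambda_{\rm isol}$ in regime (b), and $\lambda_{\rm cyc}+\xi$ in regime (c), where $\xi$ is a constant with $0<\xi<\varepsilon(\lambda_{\rm cyc}-\lambda_{\rm b})/2$. Put

$$x_0=\tfrac12\big(x+\max\{\lambda_{\rm b},\lambda_{\rm cyc}\}\big),\qquad \Lambda_s=Ne^{2xs}\times\begin{cases}(1+s)^{-1/2}&\text{in (a)},\\ K^{-2}&\text{in (b), (c)}.\end{cases}\tag{13}$$

In every regime $x\ge x_0>\lambda_{\rm cyc}$ and $\rho_1(x),\rho_2(x)\le1$.

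## III. Systems of walks

In this section we show that each additional independent cycle formed by a family of walks costs a factor $K^2/N$.

### A. The estimate

A potential edge is a pair consisting of an out-stub and an in-stub. Each carries its own coupling. Any $n=O(K)$ potential edges with distinct stubs are all present with probability $(1+O(K^2/N))M^{-n}$.

Fix integers $p,q\ge1$. A *system* consists of walks $\gamma_1,\gamma_1',\dots,\gamma_p,\gamma_p'$ along potential edges such that:

- $\gamma_i$ and $\gamma_i'$ have the same start and the same end;
- each walk has length at most $K$ and visits each vertex at most $q$ times.

Let $H$ be the union of the walks, and let $\chi=|E(H)|-|V(H)|+p\ge0$. The *multiplicity* of an edge is its total number of traversals. An edge of multiplicity one is *single*. Let $\mathfrak m$ be the sum of all multiplicities that are at least three.

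**Lemma 5.** *There is $\beta>0$, independent of $p$ and $q$, such that for each fixed $j\ge0$,*

$$\sum_{\text{systems with }\chi\ge j}e^{\beta\mathfrak m}\,\mathbb P(H\subset G)\,\Big|\overline{\textstyle\prod_i w_s(\gamma_i)w_s(\gamma_i')}\Big|\prec\Lambda_s^p\,(K^2/N)^j.\tag{14}$$

*In regimes (b) and (c), the systems without single edges obey this bound with an extra factor $e^{-\eta s}$. In every regime, the systems with $p=1$ whose walks are closed and of positive length contribute $\prec e^{2xs}$.*

The next two subsections prove the lemma. Constants other than $\beta$ may depend on $p$ and $q$.

### B. Shapes

For each $i$, add a new vertex with an edge into the common start of $\gamma_i,\gamma_i'$. Add another new vertex with an edge from their common end. Extend both walks along these auxiliary edges. The extended graph has exactly $2p$ leaves, and $|E|-|V|$ is unchanged. At every original vertex, the incoming and outgoing multiplicities have equal sums.

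Call a vertex of total degree at least three a *branch vertex*. Cutting at the branch vertices divides the graph into directed *segments*. Multiplicity is constant on a segment, and a walk that enters a segment traverses all of it. The segments at the leaves have multiplicity two.

Call a segment *critical* if its multiplicity is two in regime (a), or one in regimes (b) and (c). At a vertex of degree three, one multiplicity is the sum of the other two. Hence a branch vertex of degree $d$ meets at most $2(d-2)$ critical half-edges. Also $\sum(d-2)=2\chi$, where the sum is over branch vertices. There are thus at most $2\chi$ branch vertices, and counting half-edges gives

$$\#\text{segments}\le p+3\chi,\qquad \#\text{critical segments}\le\begin{cases}p+2\chi&\text{in (a)},\\2\chi&\text{in (b), (c)}.\end{cases}\tag{15}$$

The *shape* of a system records its segments and the routes of the walks through them, without labels or lengths. To encode a shape, follow the walks in order, one segment at a time. There are at most $C(\chi+1)$ steps, and all degrees are at most $4pq$. A step along an old segment, or to a new vertex, has at most $C$ possible descriptions. Exactly $\chi$ steps follow a new segment to an old vertex, and each has at most $2\chi$ possible ends. The number of shapes with given $\chi$ is therefore at most $C^{\chi+1}(\chi+1)^\chi$.

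### C. Summing over labels and lengths

Fix a shape. Let segment $\sigma$ have multiplicity $m_\sigma$ and $k_\sigma$ interior vertices.

An interior vertex between two original edges can be chosen, with its two stubs, in at most $\kappa M$ ways. Each of the at most $2\chi+2p$ other original vertices can be chosen with its stubs in at most $N\Delta^{4pq}$ ways. Each original edge contributes a probability $M^{-1}$, up to one overall constant. Using (10) with $y=x$, the shape contributes at most

$$(C\Delta)^{C(\chi+1)}N^{p-\chi}e^{2pxs}\sum_{(k_\sigma)}\ \prod_\sigma\hat\rho_{m_\sigma}^{\,k_\sigma}\ \tilde{\mathbb E}\prod_{i}f_{\gamma_i}(s)f_{\gamma_i'}(s).\tag{16}$$

Here $\hat\rho_m=\rho_m(x)$ for $m\le2$, $\hat\rho_m=e^{\beta m}\rho_m(x)$ for $m\ge3$, and $0^0=1$. Under $\tilde{\mathbb E}$ the $D_v$ are independent, and the law at a vertex visited $m$ times is $p_D$ tilted by $(x-D)^{-m}$. We realize all lengths of a segment as initial pieces of one i.i.d. sequence, so that Lemma 4(iii) applies inside $\tilde{\mathbb E}$.

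Choose a constant $\theta<1$ with $J_+/(x-D_+)\le\theta$, and set $e^\beta=\theta^{-1/6}$. For $m\ge3$ we have $\rho_m(x)\le\theta^{m-2}\rho_2(x)$, so $\hat\rho_m\le\theta^{1/2}$. Thus $\hat\rho\le1$ on critical segments and $\hat\rho\le1-\eta$ on all others. The sum over each noncritical length costs a constant.

The total length is $O(K)$, and so is $\chi$. If at most $n$ critical lengths remain free, where $2\chi-2p\le n\le2\chi$, they can be chosen in at most $(CK)^n/n!$ ways. In this range $(\chi+1)^\chi/n!\le C^{\chi+1}$. The shapes and the free lengths together therefore cost at most $C^{\chi+1}K^n$.

*Regime (a).* Bound each $f_{\gamma_i'}$ by Lemma 4(ii). The first segment of the $i$th pair is used only by that pair. Sum $f_{\gamma_i}$ over its length using Lemma 4(iii). By (15), at most $2\chi$ critical lengths remain free. The total for given $\chi$ is at most

$$(C\Delta)^{C(\chi+1)}\Lambda_s^p(K^2/N)^\chi.$$

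*Regimes (b) and (c).* Suppose that $u$ of the $2p$ walks have no single edge. For each other walk, choose one of its single segments and sum its density over that length using Lemma 4(iii). No other density depends on this length. At most $2\chi-2p+u$ critical lengths remain free.

The remaining $u$ walks use only noncritical segments. Bound their densities by Lemma 4(i), with $\eta$ so small that the noncritical sums still converge. This gives $e^{-u\eta s}$, and $K^ue^{-u\eta s}\prec e^{-u\eta s/2}$. We obtain the displayed bound again, up to a factor $N^{o(1)}e^{-u\eta s/2}$.

By (12), the sum over $\chi$ is geometric with ratio tending to zero. This proves (14) and the statement about single edges.

Closed walks of positive length with $p=1$ have $\chi\ge1$. This proves the last statement in (b) and (c). In (a), their common endpoint is a branch vertex, so both leaf segments have $k_\sigma=0$. At most $2\chi-1$ critical lengths are free. Bounding both densities by Lemma 4(ii) gives a total of at most

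$$\sum_{\chi\ge1}(C\Delta)^{C(\chi+1)}N^{1-\chi}K^{2\chi-1}(1+s)^{-1}e^{2xs}\prec e^{2xs}.\qquad∎$$

## IV. Directed random graphs with prescribed degrees

In this section we prove Theorem 1. We delete the short cycles, reduce the propagator to a sum over paths, restore the cycles, and evaluate the sum over paths.

Fix $t\le T_N$ and put $\Sigma=N\tilde S(t)$. Call a matrix *negligible* if, for some $\eta>0$, its squared norm is at most $N^{-\eta}\Sigma$ outside an event of probability $N^{-\eta}$.

In regime (a), Eq. (11) gives $\Sigma\asymp\Lambda_t$.

In regime (b), $1=\rho_1(x)\le\kappa\theta$, so $\kappa\ge1+\eta$. Hence $\sum_i d_i^{\rm in}d_i^{\rm out}(d_i^{\rm out}-1)\ge M(\kappa-1)$ is of order $N$. By Cauchy–Schwarz and the moment assumption, so is $\sum_id_i^{\rm out}(d_i^{\rm out}-1)$. The same holds with "in" and "out" exchanged, so $a\asymp1$.

In regimes (b) and (c), for every $\eta>0$ there is $\eta'>0$ such that

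$$e^{2xt}(e^{-\eta t}+N^{-\eta})\le N^{-\eta'}\Sigma.\tag{17}$$

In (c) this follows from (11) and $e^{2(x-\lambda_{\rm b})t}\le N^{1-\varepsilon/2}$. In (b) it follows from (11) when $e^{2(x-\lambda_{\rm b})t}\le N^{1/2}$, and from $e^{2xt}\le C\Sigma$ at later times.

### A. Short cycles

Fix $0<\delta\le\min\{\varepsilon/4,1/20\}$, to be chosen in Sec. IV C. Call a directed cycle *short* if its length is at most $L=\lfloor\delta\log N/\log(2+\kappa)\rfloor$. Loops count as cycles.

Condition on the presence of $O(K)$ given edges, and fix vertices $u,v$. Consider the paths from $u$ to $v$, or the cycles through $u$ if $u=v$, that avoid the given edges and have length between $1$ and $L$. Their expected number is at most

$$\sum_{\ell=1}^L\Delta^2(\kappa M)^{\ell-1}(M-CK)^{-\ell}\prec N^{\delta-1}.\tag{18}$$

In particular, the expected number of short cycles is $\prec N^\delta$. If two of them meet, one contains a connection counted by (18) between vertices of the other. The event $\mathcal G$ that the short cycles are vertex-disjoint thus satisfies $\mathbb P(\mathcal G^c)\prec N^{2\delta-1}$.

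Delete all edges of short cycles, and call the resulting graph and matrix $G'$ and $A'$. Let $U$ be the set of vertices on short cycles, and let $\Pi$ be the coordinate projection onto $U$. The matrix $B=A-A'$ satisfies $B=\Pi B\Pi$, and $\|B\|_{\rm op}\le J_+$ on $\mathcal G$.

### B. Reduction to paths

Cut a walk in $G'$ when it first revisits a vertex. Restart from that vertex, forgetting the past, and repeat. Every completed piece contains a directed cycle longer than $L$. For a fixed integer $\nu$, define the following partial sums of (8) over walks in $G'$:

- $P_s$ is the sum over paths;
- $Y_s$ is the sum over walks that end exactly at their $\nu$th cut;
- $R_s$ is $Y_s$ plus the sum over walks with $1,\dots,\nu-1$ cuts.

These walks visit each vertex at most $2\nu$ times, so Lemma 5 applies to them. Every other walk decomposes uniquely into a walk counted in $Y$, one edge, and an arbitrary walk. Therefore

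$$e^{sA'}=P_s+R_s+\int_0^sY_{s-s'}(A'-D)e^{s'A'}ds'.\tag{19}$$

Consider a system contributing to $\mathbb E\|Y_s\|^2$. Its first walk traverses $\nu$ cycles during disjoint sets of steps, and each cycle is a union of segments. A segment of multiplicity at most two lies in at most two of these cycles. By (15),

$$\mathfrak m\ge L(\nu-2-6\chi).$$

So either $\chi\ge\nu/12$ or $\mathfrak m\ge L(\nu/2-2)$. Since $\beta$ does not depend on $\nu$, Lemma 5 lets us fix $\nu$ so large that $\mathbb E\|Y_s\|^2\le N^{-20}e^{2xs}$ for all $s\le t$.

Put $V_s=e^{s(A'-x)}$ and $Z_s=e^{-xs}(P_s+R_s)$. Lemma 5 gives $\mathbb E\|Z_s\|^2\prec N$. With probability at least $1-N^{-1}$,

$$\int_0^t\|Z_s\|^2ds\le N^4,\qquad \int_0^te^{-2xs}\|Y_s\|^2ds\le N^{-16}.$$

Since $\|A'-D\|_{\rm op}\le\Delta J_+$, Young's inequality in (19) gives $\int_0^t\|V_s\|^2ds\le4N^4$. Cauchy–Schwarz in (19) then gives

$$\sup_{s\le t}\|V_s-Z_s\|\le N^{-5}.\tag{20}$$

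Every system contributing to $\mathbb E\|R_t\|^2$ has $\chi\ge1$. If $\chi=1$, both walks traverse the unique cycle of $H$, and all other edges are bridges. A directed walk cannot cross a bridge backwards. A bridge used by one walk therefore separates the common endpoints, and the other walk uses it too. Hence there are no single edges when $\chi=1$, and Lemma 5 gives

$$\mathbb E\|R_t\|^2\prec\begin{cases}\Sigma K^2/N&\text{in (a)},\\ e^{2xt}(e^{-\eta t}+K^2/N)&\text{in (b), (c)}.\end{cases}\tag{21}$$

By (17), (20) and (21), the matrix $e^{tA'}-P_t$ is negligible.

### C. Restoring the short cycles

If $H\subset G'$ and $u\in U$, then a short cycle through $u$ avoids the edges of $H$. By (18),

$$\mathbb P(H\subset G',\,u\in U)\prec N^{\delta-1}\mathbb P(H\subset G).$$

The systems with $p=1$ and $\chi=0$ are doubled paths, and by (9) they contribute at most $2NS(s)$ to (14). Applying Lemma 5 to the other systems gives

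$$\mathbb E\|\Pi Z_s\|^2+\mathbb E\|Z_s\Pi\|^2\prec N^\delta\times\begin{cases}(1+s)^{-1/2}&\text{in (a)},\\ e^{-2(x-\lambda_{\rm b})s}+N^{-1}&\text{in (b), (c)}.\end{cases}\tag{22}$$

Let $\Phi_s=\Pi V_s\Pi$ and $\Phi^0_s=\Pi e^{s(D-x)}\Pi$. We also have

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\Pi Z_s\Pi-\Phi_s^0\|^2\big]\prec N^{2\delta-1}.\tag{23}$$

For diagonal entries, use the closed-walk statement of Lemma 5 and apply (18) once. On $\mathcal G$, two distinct vertices of $U$ lie on disjoint short cycles or are joined by the two arcs of one such cycle. For off-diagonal entries we can thus apply (18) twice, and (14) with $j=0$ completes the bound.

Use the submultiplicative weight $\omega(s)=\min\{e^{(x-x_0)s},N^{\varepsilon/4}\}$. Put $b_t=(1+t)^{1/2}$ in (a), and $b_t=1$ otherwise. By (20), (22), (23) and Markov's inequality, outside an event of probability $\prec N^{-\delta}$ the event $\mathcal G$ holds and

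$$\int_0^t\omega^2\big(\|\Pi V\|^2+\|V\Pi\|^2\big)\le N^{2\delta}b_t,\qquad \|\Phi_t-\Phi^0_t\|^2+\int_0^t\|\Phi-\Phi^0\|^2\le(1+t)N^{3\delta-1}.\tag{24}$$

It follows that

$$\int_0^t\omega\|\Phi B\|_{\rm op}\le\frac{J_+}{x_0-D_+}+J_+N^{\varepsilon/4}(1+t)N^{(3\delta-1)/2}\le1-\eta.\tag{25}$$

With $*$ denoting convolution in time, the Dyson series in $B$ reads

$$e^{t(A-x)}-V_t=\sum_{n\ge0}\big[(V\Pi B)*(\Phi B)^{*n}*(\Pi V)\big](t).$$

The weighted Young inequality, with exponents $2,1,\dots,1,2$, now gives

$$\|e^{tA}-e^{tA'}\|^2\le CN^{4\delta}b_t^2\,e^{2xt}/\omega(t)^2.$$

In (a), this is at most $CN^{4\delta-1/4}\Sigma$. In (b) and (c), Eq. (17) gives $e^{2xt}/\omega(t)^2\le N^{-\eta'}\Sigma$ with $\eta'$ independent of $\delta$ and $\nu$. We choose $\delta\le\eta'/8$. In every regime, $e^{tA}-e^{tA'}$ is then negligible.

### D. The sum over paths

Write $\|P_t\|^2=Q_0+Q_1$. Here $Q_0=\sum_\pi w_t(\pi)^2$, and $Q_1$ sums $w_t(\pi)w_t(\pi')$ over ordered pairs of distinct paths with the same endpoints.

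Such a pair has $\chi\ge1$. If $\chi=1$, it is a *bubble*: a common initial path of length $i\ge0$, two internally disjoint arcs of lengths $k,l\ge1$, and a common final path of length $j\ge0$. Choosing vertices and stubs freely, with a factor $M^{-1}$ per edge, gives the count $n_k$ for paths and the count

$$\alpha_i^{\rm out}\alpha_j^{\rm in}\kappa^{k+l-2}\tag{26}$$

for bubbles. Here

$$\alpha_0^{\rm out}=\frac1M\sum_vd_v^{\rm out}(d_v^{\rm out}-1),\qquad \alpha_i^{\rm out}=\frac{\kappa^{i-1}}M\sum_vd_v^{\rm in}d_v^{\rm out}(d_v^{\rm out}-1)\quad(i\ge1),$$

and $\alpha^{\rm in}$ is defined symmetrically.

These counts equal the expected numbers in $G'$ up to a factor $1+O(N^{-\varepsilon})$. This holds for paths in every regime and for bubbles in (b). For two vertex-disjoint paths, or two vertex-disjoint bubbles, the product of the counts has the same accuracy. Indeed, there are three relative errors:

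1. Requiring distinct vertices costs $O(\Delta^3K^2/N)$, since all the degree sums involved are of order $N$.
2. The matching probability costs $O(K^2/N)$.
3. The pattern has no directed cycle. A short cycle using one of its edges must therefore contain a connection counted by (18) between two of its vertices. This has conditional probability $\prec K^2N^{\delta-1}$.

**The term $Q_0$.** The counts and (9) give $\mathbb EQ_0=NS(t)(1+O(N^{-\varepsilon}))$ and

$$\mathbb E(Q_0-NS(t))^2\le CN^{-\varepsilon}\Sigma^2+\Xi,\qquad \Xi=\mathbb E\sum_{\pi\cap\pi'\ne\emptyset}w_t(\pi)^2w_t(\pi')^2.$$

The systems $(\pi,\pi,\pi',\pi')$ in $\Xi$ have $\chi\ge1$ and no single edges. In (a), Lemma 5 gives $\Xi\prec\Sigma^2K^2/N$.

In (b) and (c), the lemma bounds the part with $\chi\ge2$ by $N^{o(1)}e^{(4x-\eta)t}$. If $\chi=1$, the union is a tree. Then $\pi'$ consists of one of $O(K^2)$ subpaths of $\pi$ and two possibly empty outside arcs. Apply (10) to $\pi'$ with $y=x_0$. The common subpath contributes at most a constant, because $J_+<x_0-D_+$. The expected sum over each arc is at most $C\Delta\sum_k\rho_2(x_0)^k\prec1$. This part of $\Xi$ is therefore

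$$\prec K^2e^{2x_0t}NS(t)\prec e^{(2x-\eta)t}\Sigma.$$

Using (17), we obtain $\mathbb E(Q_0-NS(t))^2\le N^{-\eta}\Sigma^2$ in every regime.

**The term $Q_1$.** In a system contributing to $Q_1^2$, each component of $H$ contains an undirected cycle, so $\chi\ge2$. Lemma 5 gives $\mathbb EQ_1^2\prec\Sigma^2(K^2/N)^2$ in (a) and $\mathbb EQ_1^2\prec e^{4xt}\prec N^{-\varepsilon}\Sigma^2$ in (c).

In (b), the bubbles give the main term. Appendix B shows that

$$\sum_{i,j\ge0}\sum_{k,l\ge1}\alpha_i^{\rm out}\alpha_j^{\rm in}\kappa^{k+l-2}\;\overline{w_t(\pi)w_t(\pi')}=ae^{2xt}+O(e^{(x+x_0)t}).\tag{27}$$

The terms are nonnegative, so the relative error of the counts passes to the sum. The pairs with $\chi\ge2$ contribute $\prec e^{2xt}K^2/N$ to $\mathbb EQ_1$.

In $\mathbb EQ_1^2$, the systems with $\chi\ge3$ contribute $\prec e^{4xt}K^2/N$. A system with $\chi=2$ consists of two bubbles that are either vertex-disjoint or share their undirected cycle. The disjoint pairs give the square of (27), with relative error $O(N^{-\varepsilon})$. The other pairs have no single edge and contribute $\prec e^{(4x-\eta)t}$. Consequently

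$$\mathbb E(Q_1-ae^{2xt})^2\prec e^{4xt}(N^{-\varepsilon}+e^{-\eta t}).$$

In all three regimes we conclude that $\mathbb E(\|P_t\|^2-\Sigma)^2\le N^{-\eta}\Sigma^2$. Since $e^{tA}-P_t$ is negligible, Chebyshev's inequality proves Theorem 1. ∎

## V. Breakdown of the universal formula

We now prove Theorem 2.

### A. Times of order $\sqrt N$

Let a compactly supported density have a Lipschitz square root. A shift by $h$, or a dilation by $1+h$, moves it by $O(h^2)$ in squared Hellinger distance. If $h=O(N^{-1/2})$, the corresponding products of $O(N)$ copies have Hellinger affinity bounded away from zero. No sequence of events can then have probability tending to one under one law and to zero under the other.

For (i), shift every $D_i$ by $1/t_N$. This multiplies $S_N(t_N;A)$ by $e^2$. If $y_N$ existed, the events $\{S_N(t_N;A)<2y_N\}$ would separate the two laws.

For (ii), let $D=-\mu$ and $t=\sqrt N$. Multiplying all couplings by $1+u/t$ turns $S_N(t;A)$ into $e^{2\mu u}S_N(t+u;A)$. Since $x>-\mu$, Eq. (11) lets us fix $u$ with $e^{2\mu u}\tilde S(t+u)\ge2\tilde S(t)$ for all large $N$. Convergence at both $t$ and $t+u$ would again separate the two laws.

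### B. The effect of a short cycle

The estimates (24) and (25) use only $t\le N^{1/2-\varepsilon}$, so they hold at the time $t$ in (iii). Choose $\xi<J_+$ so small that $e^{2\xi t}\le N^{\varepsilon/4}$.

Put $\Psi_s=\Pi e^{s(A-x)}\Pi$ and $\Psi^0_s=\Pi e^{s(D+B-x)}\Pi$. On $\mathcal G$ we have $\|\Psi_s^0\|_{\rm op}\le e^{-\xi s}$. Duhamel's formula gives

$$\Psi-\Psi^0=(\Phi-\Phi^0)+(\Phi-\Phi^0)*B\Psi^0+\Phi B*(\Psi-\Psi^0).$$

By (25), the $L^2[0,t]$ norm of $\Psi-\Psi^0$ is at most a constant times that of $\Phi-\Phi^0$. Cauchy–Schwarz in the same identity, together with (24), gives $\|\Psi_t-\Psi_t^0\|\le N^{-2/5}$ with probability tending to one.

The number of directed cycles of length two has mean $\kappa^2/2+o(1)$ and bounded second moment. Hence, with probability bounded away from zero, there is such a cycle with both diagonal entries above $D_+-\xi/2$ and with couplings of equal sign and modulus above $J_+-\xi/2$. On $\mathcal G$ it forms a block of $D+B$ with an eigenvalue at least $\lambda_{\rm cyc}-\xi$. Thus $\|\Psi_t^0\|\ge e^{-2\xi t}\ge N^{-1/8}$, and

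$$NS_N(t;A)\ge\tfrac14e^{2(\lambda_{\rm cyc}-\xi)t}\ge\tfrac14N^{1+3\varepsilon/4}e^{2\lambda_{\rm b}t}.$$

Comparison with (11) proves (iii). ∎

## VI. Conclusions and Outlook

For bounded disorder, the formula of Ref. [1] describes a single sparse network up to times $N^{1/2-\varepsilon}$ when the bulk edge dominates. This is far beyond the logarithmic scale on which the graph looks like a tree. When the outlier dominates, the fitted correction of Ref. [1] is replaced by the explicit term $aN^{-1}e^{2\lambda_{\rm isol}t}$. Although $S(t)$ depends on $p_J$ only through $\overline{J^2}$, its range of validity also depends on $\overline J$ and $J_+$.

We have not treated ties for the largest rate, couplings of negative mean, unbounded disorder, or power-law degrees. Theorem 1 applies to each time separately, and we have not proved a simultaneous bound over the whole polynomial window. The law of the response at $t\asymp\sqrt N$ is also left open.

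## Appendix A: The crossover time

We prove Corollary 3. Here $x=\lambda_{\rm isol}>0$.

We first exclude late minimizers. Let $X=e^{(A-x)\log^2N}$. By Theorem 1, $\|X^k\|^2-a\to0$ in probability for each fixed $k\ge1$.

Suppose that $X$ has spectral radius at most $1/2$. Let $W$ be the entrywise modulus of the strictly triangular part of its Schur form. We use the classical bound $\|W^j\|\le\|W\|^j/\sqrt{j!}$ for $j\ge1$ (see Ref. [16]). It follows from repeated Cauchy–Schwarz, which bounds $\|W^j\|^2$ by the $j$th elementary symmetric polynomial in the squared row norms. Since $\|W\|\le\|X\|\le C$,

$$\|X^{k+1}\|\le\|X\|\sum_{j=0}^k\binom kj2^{j-k}\frac{\|X\|^j}{\sqrt{j!}}\le C(3/4)^k.$$

For a large fixed $k$ this contradicts $a\asymp1$. With probability tending to one, $A$ therefore has an eigenvalue with real part at least $x-o(1)$, and $S_N(t;A)\ge e^{xt}/N$ for all $t\ge0$. Since $S_N(0;A)=1$, every minimizer lies in $[0,C\log N]$. The same argument applies to the average, because $\mathbb ES_N(t;A)\ge e^{xt}/(2N)$.

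Apply (6) on a grid of mesh $1/\Delta$ in $[0,C\log N]$. The grid has $N^{o(1)}$ points, and $|\partial_t\log S_N(t;A)|\le2\|A\|_{\rm op}\le C\Delta$. With probability tending to one, uniformly on this interval,

$$S_N(t;A)\asymp\Gamma(t):=(1+t)^{-1/2}e^{2\lambda_{\rm b}t}+N^{-1}e^{2xt}.$$

Let $t_0$ be the main term of (7). The two terms of $\Gamma(t_0)$ are comparable. Since $\lambda_{\rm b}<0<x$, we have $\Gamma(t)\ge\eta e^{\eta|t-t_0|}\Gamma(t_0)$. Every minimizer is thus within a bounded distance of $t_0$. ∎

## Appendix B: Derivation of Eq. (27)

Fix $i$, $j$ and the diagonal entries at the $i+j+2$ vertices common to the two paths of a bubble. The two arcs are then independent. Averaging over them and summing over $k$ and $l$, the left side of (27) becomes

$$\sum_{i,j\ge0}\alpha_i^{\rm out}\alpha_j^{\rm in}(\overline{J^2})^{i+j}\;\overline{\psi(t)^2},$$

where $\psi$ has Laplace transform

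$$\frac{\overline J}{1-\kappa\overline J\,\overline{(z-D)^{-1}}}\prod_{v\ \rm common}\frac1{z-D_v}.$$

The imaginary part of $\overline{(z-D)^{-1}}$ is nonzero off the real axis. The only pole in $\operatorname{Re}z>D_+$ is therefore the simple pole at $x=\lambda_{\rm isol}$.

Move the inversion line to $\operatorname{Re}z=x_0$. There are at least two common vertices, so on this line the transform is at most $C(1+|\operatorname{Im}z|^2)^{-1}\prod_v(x_0-D_v)^{-1}$ in modulus. With $g=\overline{(x-D)^{-2}}$ we obtain, uniformly in $i$ and $j$,

$$\psi(t)=\frac{e^{xt}}{\kappa g}\prod_v\frac1{x-D_v}+O\Big(e^{x_0t}\prod_v\frac1{x_0-D_v}\Big).$$

After squaring and averaging, the error terms sum to $O(e^{(x+x_0)t})$, because $\rho_2(x_0)<1$. Since $\overline{J^2}g=\rho/\kappa$, the main term is

$$\frac{e^{2xt}}{\kappa^2}\Big(\sum_{i\ge0}\alpha_i^{\rm out}(\rho/\kappa)^i\Big)\Big(\sum_{j\ge0}\alpha_j^{\rm in}(\rho/\kappa)^j\Big)=a_{\rm out}a_{\rm in}\,e^{2xt}.\qquad∎$$
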